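# A Short Proof of the Trichotomy for List Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Shaeiri (2025) proved that the minimax number of mistakes in list transductive online learning is $\Theta(1)$, $\Theta(\log T)$, or $\Theta(T)$, and they identified two dimensions that decide the rate. We give a short proof for every list size and label space. The value of the game is represented by one tree. Deleting its non-branching levels gives the logarithmic lower bound, and the pigeonhole principle gives the logarithmic upper bound. The shattering algorithm and its potential function are not needed. The characterization of agnostic learnability follows from the same pigeonhole lemma. An optional appendix sharpens the constants and shows that the list-size factor in the logarithmic bound cannot be removed, which answers a question of those authors.

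## 1. Introduction

A list learner proposes several labels and succeeds if any of them is correct. Think of a technician who knows all $T$ appointments in advance and can bring $L$ spare parts to each. The part actually needed becomes known only on arrival. How often must the technician arrive without it?

*List Transductive Online Learning* models this situation. The learner sees the whole sequence of instances at the start. The labels are revealed one at a time, each after the learner has committed to a list. Hanneke and Shaeiri (2025) determined the possible mistake rates. We address two questions about their theorem:

- Can the logarithmic rate be derived without designing a learner for it?
- Is the factor $L$ in their logarithmic upper bound necessary?

The answer to both is yes. The first is our main subject.

### 1.1. Related Work

**Online Learning.** The correspondence between mistake bounds and trees is due to Littlestone (1988), and its list version to Moran et al. (2023). For a known sequence of instances, Ben-David et al. (1997) expressed the optimal mistake bound as the rank of a tree. Our Lemma 3.2 is this classical argument, adapted to lists.

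**Transductive Online Learning.** Hanneke et al. (2023b) proved the trichotomy for $L=1$ and finitely many labels. Hanneke et al. (2024) allowed arbitrary label spaces by introducing a learner whose potential is the number of shattered subsequences. Hanneke and Shaeiri (2025) extended that learner to lists. Variants of the same potential give the logarithmic bounds in the universal model (Hanneke & Wang, 2026) and the adversary-directed model (Hanneke & Shaeiri, 2026).

**Ramsey Theory for Trees.** Pach et al. (2012) find level-aligned subtrees by counting their sets of levels. The closest precedent for our Lemma 3.4 is Theorem 1.4 of Hanneke and Shaeiri (2026), which compares two dimensions by a bottom-up pigeonhole argument on binary trees. We therefore do not claim that pigeonholing on such trees is new. That paper still obtains its logarithmic bound from a potential, and its Remark 1.5 reports no known direct proof of its trichotomy from the level-constrained dimension. Our point is that pigeonholing can replace the potential entirely, for every list size.

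### 1.2. Overview of the Main Results

#### 1.2.1. Realizable Setting

Let $\mathcal Q=(\mathcal X,L,\mathcal Y,\mathcal C)$ consist of an instance space, a list size, a label space, and a concept class. Write $\mathrm M^\star(\mathcal Q,T)$ for the minimax number of mistakes. Write $\mathrm D(\mathcal Q)$ and $\mathrm B(\mathcal Q)$ for the Level-constrained $(L+1)$-Littlestone and $(L+1)$-Branching dimensions, defined in Section 2.

**Theorem 1.1** (Hanneke & Shaeiri, 2025). *For every $\mathcal Q$,*

$$
\mathrm M^\star(\mathcal Q,T)\in
\begin{cases}
\Theta(1), & \mathrm B(\mathcal Q)<\infty,\\
\Theta(\log T), & \mathrm D(\mathcal Q)<\infty \text{ and } \mathrm B(\mathcal Q)=\infty,\\
\Theta(T), & \mathrm D(\mathcal Q)=\infty.
\end{cases}
$$

The implied constants depend on $\mathcal Q$, and the first case includes the constant zero.

The original proof analyzes two learners, each with its own potential, and two adversaries. It also compresses trees by an induction that merges subtrees. Here the game is analyzed once: $m$ mistakes can be forced exactly when there is a shattered tree of depth $T$ with $m$ branching nodes on each path. Both logarithmic bounds are then properties of that tree.

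- It has fewer than $(L+1)^m$ branching nodes, so fewer than $(L+1)^m$ of its levels are needed.
- Going through $h$ branchings produces $(L+1)^h$ subtrees. For $h$ of order $\log T$, more than $L^h$ of them shatter a common sequence, and this forces a longer shattered sequence. That can happen at most $\mathrm D(\mathcal Q)$ times.

#### 1.2.2. Agnostic Setting

A standard reduction to expert advice gives the companion result.

**Theorem 1.2** (Hanneke & Shaeiri, 2025). *The minimax expected regret is $o(T)$ exactly when $\mathrm D(\mathcal Q)<\infty$.*

### 1.3. Organization

Section 2 contains the definitions, and Section 3 the entire proof of Theorem 1.1. Section 4 proves Theorem 1.2, and Section 5 concludes. Appendix A, which neither proof uses, treats the dependence on $L$ and $\mathrm D(\mathcal Q)$.

## 2. Notations, Definitions, and Preliminaries

### 2.1. Notations

Throughout, $\mathcal X$ and $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ are non-empty and $|\mathcal Y|\ge L\ge1$. A *list* is an $L$-element subset of $\mathcal Y$. We write $[n]=\{1,\dots,n\}$ and, for $V\subseteq\mathcal C$,

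$$V_{z\to y}=\{c\in V: c(z)=y\}.$$

### 2.2. List Transductive Online Learning Framework

The learner first receives $x=(x_1,\dots,x_T)\in\mathcal X^T$. In round $t$ it chooses a list, knowing $x$ and $y_1,\dots,y_{t-1}$. It then sees $y_t$, and it makes a *mistake* if $y_t$ is not in the list.

The quantity $\mathrm M^\star(\mathcal Q,T)$ is the least worst-case number of mistakes of a deterministic learner. The worst case is over $x\in\mathcal X^T$ and labels $y_t=c(x_t)$ with $c\in\mathcal C$.

In the agnostic setting the labels are arbitrary and the learner may randomize. Its *expected regret* is its expected number of mistakes minus $\min_{c\in\mathcal C}|\{t:c(x_t)\ne y_t\}|$. The minimax expected regret is denoted by $\mathrm R^\star(\mathcal Q,T)$.

### 2.3. Combinatorial Complexity Parameters

Trees are finite and rooted, with all leaves at the same depth. Each internal node $v$ carries an instance $z_v$, and each edge carries a label. A concept *realizes* a root-to-leaf path if it maps each $z_v$ on the path to the label of the edge taken from $v$. A class *shatters* a tree if each root-to-leaf path is realized by one of its concepts.

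A *fork* is a node with exactly $L+1$ outgoing edges, all with different labels. A *mistake tree* is a tree whose internal nodes are all forks. A tree is *on* $(x_1,\dots,x_T)$ if it has depth $T$ and every node at depth $t-1$ carries $x_t$.

**Definition 2.1** (Level-constrained $(L+1)$-Littlestone Dimension). A class *shatters a sequence* $\sigma$ of instances if it shatters a mistake tree on $\sigma$. The dimension $\mathrm D(\mathcal Q)$ is the supremum of the lengths of the sequences shattered by $\mathcal C$.

In particular, every non-empty class shatters the empty sequence.

**Definition 2.2** (Level-constrained $(L+1)$-Branching Dimension). The dimension $\mathrm B(\mathcal Q)$ is the supremum of all $m$ such that $\mathcal C$ shatters a perfect $(L+1)$-ary tree, on some sequence, with at least $m$ forks on every root-to-leaf path.

## 3. Realizable Setting

We prove Theorem 1.1 in the following explicit form.

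**Theorem 3.1.** *For every $\mathcal Q$ and $T\ge1$:*

1. $\min\{\mathrm B(\mathcal Q),\lfloor\log_{L+1}(LT+1)\rfloor\}\le \mathrm M^\star(\mathcal Q,T)\le \mathrm B(\mathcal Q)$.
2. *If $\mathrm D(\mathcal Q)=\infty$, then $\mathrm M^\star(\mathcal Q,T)=T$.*
3. *If $\mathrm D(\mathcal Q)=d<\infty$, then $\mathrm M^\star(\mathcal Q,T)<(d+1)h$, where $h=\lfloor (L+1)d\ln T\rfloor+1$.*

An *$m$-tree* is a tree on some sequence in which every internal node is a fork or has a single child, and every root-to-leaf path has exactly $m$ forks.

To *splice out* a single-child node, remove it with its outgoing edge and put its child in its place. This preserves shattering, since it only removes constraints. Splicing out all single-child nodes of an $m$-tree leaves a mistake tree of depth $m$.

*Proof of Theorem 3.1.* We combine the three lemmas below. Part 1 follows from Lemmas 3.2 and 3.3.

For part 2, truncate the tree of a long shattered sequence at depth $T$. The result is a shattered $T$-tree, so Lemma 3.2(a) applies.

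For part 3, let $m=\mathrm M^\star(\mathcal Q,T)$ and take the $m$-tree of depth $T$ given by Lemma 3.2(a). Splicing turns it into a shattered mistake tree of depth $m$ that uses at most $T$ instances. Lemma 3.4 gives $m<(d+1)h$. ∎

### 3.1. The Value of the Game

**Lemma 3.2.** *Let $m\ge0$ be an integer.*

(a) *$\mathrm M^\star(\mathcal Q,T)\ge m$ if and only if $\mathcal C$ shatters an $m$-tree of depth $T$.*

(b) *$\mathrm B(\mathcal Q)\ge m$ if and only if $\mathcal C$ shatters an $m$-tree of some depth.*

*Proof.* (a) Given the tree, the adversary announces its sequence and walks down it, revealing the edge labels. At each fork it takes an edge whose label is outside the learner's list. This forces $m$ mistakes on a realizable labeling.

Conversely, suppose that a non-empty $V\subseteq\mathcal C$ shatters no $m$-tree on $x$. We show, by induction on the length of $x$, that some learner makes fewer than $m$ mistakes on every labeling of $x$ by $V$. This suffices because the learner is told $x$.

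Any one concept shatters a $0$-tree on $x$, so $m\ge1$. This settles the case of empty $x$. Now let $x=(z,x')$. No class $V_{z\to y}$ shatters an $m$-tree on $x'$, and at most $L$ of them shatter an $(m-1)$-tree on $x'$. Otherwise, adding a root carrying $z$ would give an $m$-tree on $x$ shattered by $V$.

Predict a list containing these at most $L$ labels. After seeing $y$, continue with the inductive learner for $V_{z\to y}$. It makes fewer than $m$ further mistakes if $y$ was listed, and fewer than $m-1$ if it was not.

(b) Given a tree as in Definition 2.2, keep only one child at every internal node that is not a fork or already has $m$ forks above it. Conversely, given an $m$-tree, work upwards and replace each only child, with its edge and subtree, by $L+1$ identical copies. ∎

### 3.2. Lower Bound $\log_{L+1}(LT+1)$

**Lemma 3.3.** *If $\mathrm B(\mathcal Q)\ge m$ and $T\ge((L+1)^m-1)/L$, then $\mathrm M^\star(\mathcal Q,T)\ge m$.*

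*Proof.* By Lemma 3.2(b), $\mathcal C$ shatters an $m$-tree. It has $\sum_{i=0}^{m-1}(L+1)^i\le T$ forks. Splicing out every level that contains no fork leaves a shattered $m$-tree of depth at most $T$. Pad its sequence to length $T$, extending each path by the labels of a concept that realizes it. Now apply Lemma 3.2(a). ∎

### 3.3. Upper Bound $\mathcal O(\log T)$

**Lemma 3.4.** *Let $\mathrm D(\mathcal Q)=d<\infty$ and $h=\lfloor (L+1)d\ln T\rfloor+1$. A mistake tree that is shattered by $\mathcal C$ and uses at most $T$ distinct instances has depth less than $(d+1)h$.*

*Proof.* Place at each leaf a concept realizing its path. Say that a node *shatters* $\sigma$ if the set of concepts at the leaves of its subtree does. This property passes from a node to its ancestors. Moreover,

$$\text{if all children of } v \text{ shatter } \sigma, \text{ then } v \text{ shatters } (z_v,\sigma). \tag{$*$}$$

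To see this, attach the $L+1$ witnessing trees to the outgoing edges of a copy of $v$.

We claim that, for $0\le k\le d+1$, every node at height $kh$ above the leaves shatters a length-$k$ sequence of the tree's instances. For $k=0$, take the empty sequence.

Let $k\le d$, and let $u$ have height $(k+1)h$. By induction, each of its $(L+1)^h$ descendants at height $kh$ shatters one of at most $T^k\le T^d$ sequences of length $k$. Since $(1+1/L)^{L+1}\ge e$, our choice of $h$ gives

$$(L+1)^h>T^dL^h.$$

Hence more than $L^h$ of these descendants shatter the same sequence $\sigma$. The paths from $u$ to them form a tree of depth $h$ with more than $L^h$ leaves, so some node $v$ has all $L+1$ of its children in that tree. These children all shatter $\sigma$. By $(*)$, the sequence $(z_v,\sigma)$ is shattered by $v$, and hence by $u$. This proves the claim.

As $\mathcal C$ shatters no sequence of length $d+1$, no node has height $(d+1)h$. ∎

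This completes the proof of the trichotomy.

## 4. Agnostic Setting

The following statement implies Theorem 1.2. As in Hanneke and Shaeiri (2025), the lower bound uses the random path of Moran et al. (2023), and the upper bound uses the experts of Hanneke et al. (2023a).

**Theorem 4.1.** *If $\mathrm D(\mathcal Q)=\infty$, then $\mathrm R^\star(\mathcal Q,T)\ge T/(L+1)$. Otherwise, $\mathrm R^\star(\mathcal Q,T)\in\mathcal O(\sqrt T\log T)$.*

We use one published result (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Given $N$ experts with losses in $[0,1]$ over $T$ rounds, exponential weights draws an expert in each round, using only earlier losses. Its expected total loss exceeds that of the best expert by at most $\sqrt{(T/2)\ln N}$.

*Proof.* If $\mathrm D(\mathcal Q)=\infty$, label a shattered sequence of length $T$ along a uniformly random path of its tree. Given the past, each list misses with probability at least $1/(L+1)$, while some concept makes no mistake.

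Otherwise, fix $x\in\mathcal X^T$ and let $K=(d+1)h\in\mathcal O(\log T)$ be the bound of Lemma 3.4. For non-empty $V\subseteq\mathcal C$, let $\ell(V)$ be the largest depth of a mistake tree that is shattered by $V$ and uses only instances from $x$. Then $0\le\ell(V)<K$.

For each $t$, at most $L$ labels $y$ give a non-empty $V_{x_t\to y}$ with $\ell(V_{x_t\to y})=\ell(V)$, since $L+1$ such labels would yield a deeper tree. Fix a list $A(V,t)$ containing them, and choose $A(\emptyset,t)$ arbitrarily.

Each $J\subseteq[T]$ with $|J|<K$ defines an expert. In round $t$ it predicts $A(V_t,t)$, where

$$V_t=\{c\in\mathcal C: c(x_s)=y_s\text{ for all }s\in J\text{ with }s<t\}.$$

Given the labels and any $c\in\mathcal C$, build $J$ from left to right, inserting $t$ whenever $c(x_t)=y_t\notin A(V_t,t)$. The concept $c$ stays in $V_t$, and each insertion lowers $\ell(V_t)$. Thus $|J|<K$, and this expert errs only in $J$ or where $c$ errs. There are at most $(T+1)^K$ experts, so

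$$\mathrm R^\star(\mathcal Q,T)\le K+\sqrt{\tfrac12\,TK\ln(T+1)}. \qquad ∎$$

## 5. Conclusion, Discussion, and Future Directions

Once the game is represented by a tree, the trichotomy follows from counting forks and from the pigeonhole principle. Lemma 3.4 does not use the order of the instances. With Littlestone's algorithm, it therefore also gives the logarithmic upper bound in the adversary-directed model directly from $\mathrm D(\mathcal Q)<\infty$.

The constant in Theorem 3.1 is quadratic in $d$, whereas Lemma A.3 of Hanneke and Shaeiri (2025) gives $\mathcal O(Ld\log(eT/d))$. This does not affect Theorem 1.1, and Appendix A recovers the finer bound from $(*)$. It also shows that the worst-case coefficient of $d\ln T$ lies between $L-1$ and $L+1$. We leave its exact value open.

## A. Dependence on the Dimension and the List Size

### A.1. Upper Bound $(L+1)\,d\ln(eT/d)$

The repeated pigeonhole step of Lemma 3.4 can be replaced by a single coloring of the leaves. The resulting inequality is akin to Lemma 3′ of Pach et al. (2012) and to the potential bound of Hanneke and Shaeiri (2025). The coloring is in the spirit of order shattering (Anstee et al., 2002).

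**Lemma A.1.** *Suppose $\mathcal C$ shatters a mistake tree of depth $m$. Let $N$ count the sequences, including the empty one, that are shattered by $\mathcal C$ and occur as a subsequence of the instances on some root-to-leaf path. Then $(L+1)^m\le NL^m$.*

*Proof.* No instance repeats along a path, since its first occurrence fixes its label and the second could not be a fork.

Order the children of each node, and use the terminology of Lemma 3.4. Climb from a leaf to the root carrying a sequence $\sigma$, initially empty. On entering a node $v$, replace $\sigma$ by $(z_v,\sigma)$ if the climb comes from the first child and all children of $v$ shatter $\sigma$. Otherwise leave $\sigma$ unchanged. Color the leaf with the final sequence. By $(*)$, the current node always shatters the current sequence, so at most $N$ colors occur.

Suppose one color occurs in the subtree of every child of some node $v$. The corresponding climbs all enter $v$ with the same $\sigma$, namely that color with the instances of $v$ and its ancestors deleted. Thus all children of $v$ shatter $\sigma$. The climb from the first child then picks up $z_v$, while the climb from the second never does. This is a contradiction.

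Hence the paths to the leaves of any one color form a tree with at most $L$ children per node. Each color is therefore used on at most $L^m$ of the $(L+1)^m$ leaves. ∎

For the tree in the proof of Theorem 3.1(3), the counted sequences are subsequences of $(x_1,\dots,x_T)$ of length at most $d$. So, for $T\ge d\ge1$,

$$\mathrm M^\star(\mathcal Q,T)\le\log_{1+1/L}\sum_{i=0}^d\binom Ti\le(L+1)\,d\ln\frac{eT}{d}.$$

### A.2. Lower Bound $(L-1)\,d\ln T$

Section 5 of Hanneke and Shaeiri (2025) asks how to eliminate the list-size factor from the logarithmic bound. For bounds in terms of $\mathrm D(\mathcal Q)$, this is impossible.

**Proposition A.2.** *For all $L\ge2$ and $d\ge1$, there is a $\mathcal Q$ with list size $L$ and $\mathrm D(\mathcal Q)=d$ such that, as $T\to\infty$,*

$$\mathrm M^\star(\mathcal Q,T)\ge(1-o(1))(L-1)\,d\ln T.$$

*Proof.* First let $d=1$. Let $\mathcal X$ be the set of finite words over $[L]$, and let $\mathcal Y=\{0,\dots,L\}$. Put a function $c$ in $\mathcal C$ if any two distinct words $u,w$ with non-zero values and $|u|\le|w|$ satisfy

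$$|u|<|w|\quad\text{and}\quad w_{|u|+1}\ne c(u).$$

*The dimension.* Since $|\mathcal Y|=L+1$, a sequence is shattered exactly when all label patterns on it are realized. Every single word is shattered, and a repeated word is not. On distinct words of equal length, the pattern $(1,1)$ is missing. If $|u|<|w|$, the pattern $c(u)=w_{|u|+1}$, $c(w)=1$ is missing. Thus $\mathrm D(\mathcal Q)=1$.

*The sequence.* Fix $m\ge1$, and put $p=(1-1/L)^m$ and $n=\lceil mL/p\rceil$. There is a set $W\subseteq[L]^m$ of at most $n$ words such that every $a\in[L]^m$ differs from some $w\in W$ in every coordinate. Indeed, $n$ independent uniform words fail with probability at most

$$L^m(1-p)^n\le L^me^{-mL}<1.$$

The adversary announces the distinct prefixes of the words in $W$ of lengths $0,\dots,m-1$, ordered by length. There are at most $mn$ of them.

*The labels.* For $j=1,\dots,m$, the adversary acts as follows, having already chosen $a_1,\dots,a_{j-1}\in\mathcal Y$. It selects an announced word $u^j$ of length $j-1$ with $u^j_i\ne a_i$ for all $i<j$. Such a word exists by the choice of $W$, since $a_i=0$ imposes no constraint. It gives $u^j$ a label $a_j$ outside the learner's list, and gives $0$ to the other words of that length.

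The function that equals $a_j$ at each $u^j$ and $0$ elsewhere lies in $\mathcal C$. So $m$ mistakes are forced on a realizable labeling.

*General $d$.* Take $d$ disjoint copies of $\mathcal X$, and all functions whose restriction to each copy lies in $\mathcal C$. One word from each copy forms a shattered sequence. Among any $d+1$ instances, two lie in the same copy, so some pattern is missing. The dimension is therefore $d$.

Playing the copies in turn forces $dm$ mistakes whenever $T\ge dmn$. For fixed $L$ and $d$,

$$\ln(dmn)=m\ln\frac{L}{L-1}+\mathcal O(\ln m)\le\frac{m}{L-1}+\mathcal O(\ln m).$$

We may thus take $m=(1-o(1))(L-1)\ln T$. ∎
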